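# Short Proofs for Hybrid Pricing in Mobile Collaborative Internet Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile collaborative Internet access, users relay traffic for one another, and operators charge separately for access and tethering. Zhang, Gao, Huang, and Honig characterized the prices set by cooperating and by competing operators. We give shorter, self-contained proofs. The cooperative theorem follows from one profit identity and one tangent-line inequality. For competition we keep the original hypotheses: zero Wi-Fi energy costs, distinct delivered costs, and the multi-operator regime. A profit-sharing deviation shows that every pure price equilibrium trades at the single price where supply meets demand. This is the price in the original theorem whenever the critical downlink in its statement exists. A three-operator example shows that two further claims need correction: an equilibrium can exist without a critical downlink, and a multi-operator price equilibrium need not be a quantity equilibrium. We prove that it is one when every downlink is full.

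*Index Terms:* network economics, tethering, price competition, capacity constraints.

## I. Introduction

### A. Background and Motivation

Nearby mobile users can pool their cellular links by forwarding data over Wi-Fi. A mobile network operator (MNO) then sells to its rivals' subscribers as well as its own. Zhang, Gao, Huang, and Honig [1] model this market by letting each MNO quote one price for every pair of a user and one of its links.

Their analysis has two main theorems. Cooperating MNOs can optimize the traffic directly and charge each user her marginal utility [1, Thm. 2]. Competing MNOs, in the multi-operator regime, charge all users one market-clearing price whenever an equilibrium exists [1, Thm. 3].

The original proofs first put the price matrix into a normal form and then study how the users react to changes in it. These reactions are hard to track, because the users share capacities and are often indifferent between links. We instead choose the traffic first and read the prices off from it.

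### B. An Illustrative Example

**Example 1.** Three MNOs each have one subscriber and one link of capacity 3. Energy costs are zero, and each user has utility $24\log(1+y)$.

- *Case A:* The operating costs are $(1,7,e)$, with any $e\ge 8$, and all prices equal 8. The links carry $(3,3,0)$.
- *Case B:* The operating costs are $(1,9,11)$, and all prices equal 9. The links carry $(3,2,0)$.

In both cases supply meets demand. Any two links can carry all the traffic, so no MNO gains by raising its price. Section VI uses this example to mark the limits of the competitive results.

### C. Contributions

Table I compares the two routes to the main theorems. We use no result of [1].

**Table I: Ingredients of the proofs, besides the users' optimality conditions**

| Result | In [1] | Here |
|---|---|---|
| Cooperative prices | Thm. 1, Cor. 1, Props. 1 and 9, two auxiliary programs | Identity (4) and a tangent-line inequality |
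| Competitive prices | Thm. 1, Props. 2 and 3, Lemmas 3–5 | Lemma 1 for the price, and its consequence Lemma 2 for the uniform equilibrium |

- *Cooperative Pricing.* Theorem 1 proves [1, Thm. 2] in full. The vanishing of the shadow prices [1, Thm. 1] comes out as a by-product.
- *Price Competition.* Theorem 2 proves [1, Thm. 3] under its original hypotheses, whenever the critical downlink in its statement exists. It also gives the price when that downlink does not exist.
- *Quantity Competition.* The equivalence [1, Thm. 4] is false as stated (Proposition 1). Theorem 3 proves it under either of two extra hypotheses.

Section II discusses earlier work and Section III sets up the model. Sections IV–VI state the results, and Section VII concludes. The Appendix contains the proofs.

## II. Related Works

### A. User-Provided Networks

Iosifidis *et al.* in [2] study how users can cooperate to share mobile access. Zhang *et al.* in [1] add strategic operators. The model and the reformulation by inverse demand are theirs. So is the idea that an operator would exchange low-paying traffic for high-paying traffic. We know of no other proofs of their theorems.

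### B. Price Competition with Capacities

It is classical that pure equilibria of capacity-constrained price games are competitive, and that an expensive seller can rely on the demand its rivals cannot serve. See Levitan and Shubik [3] and Kreps and Scheinkman [4]. Lemma 2 adapts the second idea to user-specific prices. Dubey in [5] and Benassy in [6] obtain competitive outcomes when traders announce quantities as well as prices. Here the MNOs announce only prices, and Lemma 1 gives them the control over quantities that we need.

### C. Profit Sharing

Madarász and Prat in [7] steer a buyer by returning a fixed fraction of the seller's profit. Dütting *et al.* in [8, Prop. A.4] use the same device for contracts. We borrow it in Lemma 1, where it settles all of the users' ties at once.

## III. System Model

### A. Operators and Users

*Links:* Each user $j\in\mathcal I=\{1,\dots,I\}$ has a link (downlink) with capacity $C_j>0$, operating cost $e_j\ge0$, and owner $\sigma(j)$. MNO $n$ owns the nonempty set of links $\mathcal I_n$.

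*Traffic:* User $i$ receives $x_{ij}\ge0$ over link $j$. The matrix $x$ is *feasible* if $\sum_i x_{ij}\le C_j$ for all $j$, and link $j$ is *full* if equality holds. User $i$ consumes $y_i(x)=\sum_jx_{ij}$, and is *served* if this is positive.

*Prices:* For each unit of $x_{ij}$, the users pay a hybrid price $h_{ij}\ge0$ and bear an energy cost $c_{ij}\ge0$. We work with the delivered price $r_{ij}=h_{ij}+c_{ij}$ and the delivered cost $\tilde e_{ij}=e_j+c_{ij}$. Prices are thus *admissible* if $r_{ij}\ge c_{ij}$.

*Utilities:* Each $U_i:[0,\infty)\to\mathbb R$ is continuous, increasing, strictly concave, and differentiable. We write $m_i(x)=U_i'(y_i(x))$.

*Payoffs:* The users' payoff and MNO $n$'s profit (as in [1, Eq. (3)]) are

$$J(x;r)=\sum_iU_i(y_i(x))-\sum_{i,j}r_{ij}x_{ij},\qquad V_n(x;r)=\sum_{j\in\mathcal I_n}\sum_i(r_{ij}-\tilde e_{ij})x_{ij}.\tag{1}$$

If every user paid her marginal utility, MNO $n$ would earn

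$$R_n(x)=\sum_{j\in\mathcal I_n}\sum_i\big(m_i(x)-\tilde e_{ij}\big)x_{ij}.\tag{2}$$

We allow $U_i'(0)=\infty$, as for $\alpha$-fair utilities, and omit terms with $x_{ij}=0$ from (2). If such a user is unserved, diverting $\delta$ units to her gains at least $\delta U_i'(\delta)$ and loses $O(\delta)$. She is therefore served, with finite $m_i$, at every maximizer below.

### B. Two-Stage Stackelberg Game

In Stage I the MNOs post admissible prices $r$. In Stage II the users maximize $J(\cdot\,;r)$ over feasible traffic. Ties are broken as in [1].

**Assumption 1.** Among the maximizers, the users take one of least total cost $\sum_{i,j}\tilde e_{ij}x_{ij}$.

We call such a maximizer a *response*. Any fixed rule may choose among responses.

## IV. Cooperative Hybrid Pricing

### A. Users' Decisions in Stage II

By the Karush–Kuhn–Tucker conditions, a feasible $x$ maximizes $J(\cdot\,;r)$ if and only if each link $j$ has a shadow price $\lambda_j\ge0$, zero unless the link is full, with

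$$m_i(x)\le r_{ij}+\lambda_j\ \text{ for all } i,\quad\text{with equality if }x_{ij}>0.\tag{3}$$

If the users optimize only some of the links, (3) holds on those links. Multiplying (3) by $x_{ij}$ and summing shows that every maximizer satisfies

$$V_n(x;r)=R_n(x)-\sum_{j\in\mathcal I_n}\lambda_jC_j\ \le\ R_n(x).\tag{4}$$

### B. Cooperative MNOs in Stage I

Problem (OPM) is to choose admissible prices that maximize $V=\sum_nV_n$ at the users' response. Problem (R-OPM) is to maximize $R=\sum_nR_n$ over feasible traffic.

**Theorem 1 (Equivalence of (R-OPM) and (OPM)).** *Problem (R-OPM) has a solution. For any solution $x^R$, put $p_i=m_i(x^R)$ and $r^*_{ij}=\max\{p_i,c_{ij}\}$. Under Assumption 1:*

1. *The prices $r^*$ solve (OPM), with profit $R(x^R)$.*
2. *The traffic $x^R$ is a response to $r^*$, and every response has the same consumption and total profit.*
3. *At every solution of (OPM), all shadow prices vanish and the response solves (R-OPM).*

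The reason is that $R$ bounds the profit by (4), and charging marginal utilities attains the bound. No concavity of $R$ is needed.

The maximum with $c_{ij}$ matters only where the formula $h_{ij}=p_i-c_{ij}$ of [1] would be negative, and such entries carry no traffic. If negative hybrid prices are allowed, the same proof works with $r^*_{ij}=p_i$.

## V. Competitive MNOs: Price Competition

A *price competition equilibrium* (PCE) is a pure Nash equilibrium of Stage I in which each MNO maximizes its own profit. We write it as $(r,x)$, where $x$ is the response, and put $V_n^\star=V_n(x;r)$. From now on we use Assumption 1 and the competitive setting of [1].

**Assumption 2.** There are at least two MNOs. Wi-Fi energy costs are zero, so $c_{ij}=c_j$ and $\tilde e_{ij}=\tilde e_j$. The delivered costs satisfy $\tilde e_1<\dots<\tilde e_I$.

### A. Market Clearing Prices

Let $d_i(p)$ maximize $U_i(y)-py$ over $y\ge0$, with $d_i(p)=\infty$ if there is no maximizer. The total demand $D=\sum_id_i$ is nonincreasing, and strictly decreasing where it is finite and positive.

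For $Q>0$, the multiplier of the problem $\max\{\sum_iU_i(y_i):y\ge0,\ \sum_iy_i=Q\}$ is the unique price $\pi(Q)$ with $D(\pi(Q))=Q$. The function $\pi$ is strictly decreasing. Its image is an interval, so it is continuous.

Following [1], put $\zeta_s=\pi(C_1+\dots+C_s)$. The *threshold downlink* $g$ is the first link not owned by $\sigma(1)$. The *multi-operator regime* is the case $\zeta_{g-1}>\tilde e_g$. A *critical downlink* is an index $\hat s$ with $\tilde e_{\hat s}\le\zeta_{\hat s}\le\tilde e_{\hat s+1}$, where $\tilde e_{I+1}=\infty$.

### B. Equilibrium Prices in Stage I

**Theorem 2 (User Independence and Uniqueness).** *Suppose that $\zeta_{g-1}>\tilde e_g$ and that $(r,x)$ is a PCE.*

1. *Exactly one price $p$ satisfies*
$$\sum_{j:\,\tilde e_j<p}C_j\ \le\ D(p)\ \le\sum_{j:\,\tilde e_j\le p}C_j.\tag{5}$$
*Each user $i$ consumes $d_i(p)$, and $r_{ij}=p$ whenever $x_{ij}>0$. If a critical downlink $\hat s$ exists, then $p=\zeta_{\hat s}$.*
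2. *The prices $\bar r_{ij}=\max\{p,c_j\}$ also form a PCE, with the same profits.*

Part 1 gives the uniqueness in [1, Thm. 3], and part 2 gives the existence. Uniqueness concerns served users, to whom [1] restricts attention. As before, the maximum only keeps the hybrid prices of unused links nonnegative.

The proof rests on one deviation. Call a feasible $x'$ *chargeable* for MNO $n$ if $m_i(x')\ge c_j$ whenever $j\in\mathcal I_n$ and $x'_{ij}>0$. This says that marginal utilities are admissible prices for what $n$ sells. Links outside $\mathcal I_n$ are *rival links*.

**Lemma 1 (Profit Sharing).** *Let $(r,x)$ be a PCE. If $x'$ is chargeable for $n$ and satisfies (3) at prices $r$ on every rival link, then $R_n(x')\le V_n^\star$.*

In effect, an MNO may choose its own traffic, let the users adjust the rest, and collect marginal utilities. Part 1 follows by letting it remove, move, or add a little traffic. Part 2 uses the following consequence of Lemma 1.

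**Lemma 2 (Residual Demand).** *Let $(r,x)$ be a PCE, and let $x'$ be chargeable for $n$, with $t=\max_im_i(x')<\infty$. Suppose that in $x'$ the rival links serve only users with $m_i(x')=t$. Suppose also that each rival link $j$ not full in $x'$ has $r_{ij}\ge t$ for all $i$. Then $R_n(x')\le V_n^\star$.*

Intuitively, $x'$ is already the worst case for MNO $n$, since all the rivals' cheap capacity goes to the best-paying users.

## VI. Competitive MNOs: Quantity Competition

### A. Quantity Competition Game

Let $E_n(q)$ be the least delivered cost of carrying $q$ units within MNO $n$'s capacities. If its rivals supply $Q_{-n}$ in total, MNO $n$ chooses $q\in[0,\sum_{j\in\mathcal I_n}C_j]$ and earns

$$W_n(q)=q\,\pi(q+Q_{-n})-E_n(q).$$

A *quantity competition equilibrium* (QCE) is a pure Nash equilibrium of this game. We use the exact cost $E_n$, which is the limit of the smoothed costs in [1].

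### B. Equilibrium Properties

According to [1, Thm. 4], the outputs of a multi-operator PCE always form a QCE. A footnote to the definition of $\hat s$ in [1] also asserts that no PCE exists without a critical downlink. Neither claim holds in general.

**Proposition 1.** *Both cases of Example 1 are PCEs in the multi-operator regime and satisfy Assumptions 1–4 of [1]. In Case A the outputs are not a QCE. In Case B there is no critical downlink.*

The proof of [1, Thm. 4] gives every rival link a positive shadow price after a price increase, which requires those links to be full. An idle rival link can instead hold the price down. The following hypotheses rule this out.

**Theorem 3 (Conditional Equivalence).** *In the setting of Theorem 2, the outputs $q_n=\sum_{j\in\mathcal I_n}\sum_ix_{ij}$ form a QCE if either of the following holds:*

1. *Every link is full.*
2. *Every link $j$ that is not full has $r_{ij}>p$ for all $i$, and each $W_n$ is strictly quasi-concave given the rivals' outputs.*

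## VII. Conclusion

Choosing traffic before prices shortens the analysis of hybrid pricing. The cooperative theorem becomes an upper bound that is attained, and the competitive theorem follows from one profit-sharing deviation. Passing from price competition to quantity competition needs an extra hypothesis, because idle links restrain prices but do not restrain quantity choices.

## Appendix

### A. Proof of Theorem 1

The feasible set is compact. The function $R$ is continuous, including at zero consumption, because $0\le yU_i'(y)\le U_i(y)-U_i(0)$. Hence $x^R$ exists. By (4), no prices earn more than $R(x^R)$.

If $x^R_{ij}>0$, then $p_i\ge\tilde e_{ij}\ge c_{ij}$. Otherwise, deleting this entry would remove a negative term from $R$ and raise $m_i$. So $r^*_{ij}\ge p_i$, with equality where $x^R_{ij}>0$. Since $p_i=U_i'(y_i(x^R))$, every feasible $x$ satisfies

$$J(x;r^*)\le\sum_i\big[U_i(y_i(x))-p_iy_i(x)\big]\le\sum_i\big[U_i(y_i(x^R))-p_iy_i(x^R)\big]=J(x^R;r^*).$$

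Thus $x^R$ maximizes $J(\cdot\,;r^*)$. Any maximizer $x$ makes both inequalities tight, so user $i$ pays $p_i$ per unit and, by strict concavity, consumes $y_i(x^R)$. Therefore

$$V(x;r^*)=R(x)=\sum_ip_iy_i(x^R)-\sum_{i,j}\tilde e_{ij}x_{ij}.$$

As $x^R$ maximizes $R$, it has the least cost among these maximizers. So it is a response, and every response earns the upper bound $R(x^R)$. This proves parts 1 and 2. Every solution of (OPM) must also earn $\max R$, so (4) gives part 3. ∎

### B. Proof of Lemma 1

Form $r'$ from $r$ by setting $r'_{ij}=\max\{m_i(x'),c_j\}$ for $j\in\mathcal I_n$. At $r'$, the traffic $x'$ satisfies (3) on these links too, with $\lambda_j=0$. Hence $x'$ maximizes $J(\cdot\,;r')$, and $V_n(x';r')=R_n(x')$.

Let MNO $n$ post the admissible prices $(1-\varepsilon)r'_{ij}+\varepsilon\tilde e_j$, where $0<\varepsilon<1$. The users now maximize

$$J(\cdot\,;r')+\varepsilon V_n(\cdot\,;r').$$

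Their response $x''$ cannot beat $x'$ in the first term, so it does at least as well in the second. MNO $n$ therefore earns $(1-\varepsilon)V_n(x'';r')\ge(1-\varepsilon)R_n(x')$. At a PCE this is at most $V_n^\star$. Let $\varepsilon\to0$. ∎

### C. Proof of Theorem 2, Part 1

Write $m_i=m_i(x)$ and $y_i=y_i(x)$. By (3), $x$ is chargeable for every $n$, so Lemma 1 gives $R_n(x)\le V_n^\star$. By (4), equality holds and all shadow prices vanish. Hence $r_{ij}\ge m_i$, with equality if $x_{ij}>0$.

*1) Three inequalities.* Call a user *captive* to $n$ if she is served, and only by $n$. For $j\in\mathcal I_n$ and any user $k$ not captive to $n$, we claim:

- (a) If $x_{ij}>0$, then $\tilde e_j\le m_i$. This does not involve $k$.
- (b) If $x_{ij}>0$, then $m_k\le m_i$.
- (c) If $j$ is not full, then $m_k\le\tilde e_j$.

Suppose one of them fails by a margin $\gamma>0$. For small $\delta>0$, respectively remove $\delta$ units from $x_{ij}$, move $\delta$ units from $x_{ij}$ to $x_{kj}$, or add $\delta$ units to $x_{kj}$. Let $w_u$ be what user $u$ now receives from $n$. Let the users reoptimize the rival links at prices $r$, and call the result $x'$.

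In $x'$, user $u$ either buys from a rival, at a price of at least $m_u$, or consumes exactly $w_u$. So

$$m_u(x')\ge\min\{m_u,\ U_u'(w_u)\}.$$

Since $k$ is not captive, every user has $w_u\le y_u$, except that an unserved $k$ may have $w_k=\delta$. Thus no unit that $n$ keeps with its recipient loses marginal utility, and any unit newly given to $k$ has marginal utility at least $m_k-o(1)$. For small $\delta$, it follows that $x'$ is chargeable and

$$R_n(x')\ge V_n^\star+\delta\,(\gamma-o(1))>V_n^\star.$$

This contradicts Lemma 1.

*2) Two MNOs carry traffic.* Suppose the owner of a link $l\in\{1,g\}$ carries nothing. Nobody is captive to it, so (c) gives $m_k\le\tilde e_l\le\tilde e_g$ for all $k$. Total consumption is then at least $D(\tilde e_g)$. By (a), only links before $l$ are used, so total consumption is at most $D(\zeta_{g-1})<D(\tilde e_g)$. This is a contradiction.

*3) One price.* If users $i$ and $k$ buy from different MNOs, (b) applies in both directions and gives $m_i=m_k$. Since two MNOs carry traffic, all served users share one marginal utility $p$, which is the price they pay. Unserved users have $m_k\le p$ by (b). Hence $y_i=d_i(p)$ for all $i$.

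By (a), links with $\tilde e_j>p$ are empty. Every MNO has a rival with a customer, so (c) shows that links with $\tilde e_j<p$ are full. This proves (5).

Two solutions $p_1<p_2$ of (5) would satisfy

$$D(p_1)\le\sum_{j:\,\tilde e_j\le p_1}C_j\le\sum_{j:\,\tilde e_j<p_2}C_j\le D(p_2).$$

Neither can be $p$, because $0<D(p)<\infty$ and $D$ is strictly decreasing there. So $p$ is the only solution. Finally, if $\hat s$ exists, then $\zeta_{\hat s}$ solves (5) by definition. ∎

### D. Proof of Lemma 2

Put $p_i=m_i(x')$, and let $q$ be MNO $n$'s total traffic in $x'$. Replace $n$'s links by one fictitious link with capacity $q$ and prices $p_i$. Keep the prices $r$ on the rival links. Among the users' optima in this market, take one that uses the fictitious link most. Let $w_i$ be user $i$'s traffic on that link.

By (3), a user with $w_i>0$ has marginal utility at least $p_i$. In particular, $w_i\le y_i(x')$.

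The fictitious link is full. Otherwise (3) would make each user consume at least $y_i(x')$. The rivals would then carry more than in $x'$, and so would use a link $j$ that is not full in $x'$. Since $p_i\le t\le r_{ij}$, moving some of its traffic to the fictitious link would not hurt the users, contrary to our choice.

In $x'$, a user with $p_i<t$ receives all of $y_i(x')\ge w_i$ from $n$. We can therefore reach the amounts $w_i$ from $x'$ by reassigning traffic, within each of $n$'s real links, to users with $p_i=t$. Combine this with the rival traffic of the chosen optimum to get $x''$.

Each unit of $n$'s traffic has kept its link, and its marginal utility has not fallen. So $x''$ is chargeable, and Lemma 1 gives $R_n(x')\le R_n(x'')\le V_n^\star$. ∎

### E. Proof of Theorem 2, Part 2

Appendix C shows that $x$ fills the cheapest links first and that

$$V_n^\star=\sum_{j\in\mathcal I_n}(p-\tilde e_j)^+C_j.\tag{6}$$

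At $\bar r$, the traffic $x$ satisfies (3) with $\lambda=0$. All maximizers have the same consumption by strict concavity. Since the costs are distinct, Assumption 1 selects the link loads of $x$, so the profits are again (6).

Let MNO $n$ deviate from $\bar r$, with response $x'$, and put $t=\max_im_i(x')$. By (3) and (4), $x'$ is chargeable and $n$ earns at most $R_n(x')$. If $t\le p$, this is at most (6).

Suppose $t>p$. A rival link $j$ quotes one price to everybody, so by (3) it serves only users with $m_i(x')=t$. If it is not full, then $t\le\max\{p,c_j\}$, and hence $t\le c_j\le r_{ij}$. Lemma 2 gives $R_n(x')\le V_n^\star$. ∎

### F. Proof of Proposition 1

Here $\pi(Q)=72/(Q+3)$ and $(\zeta_1,\zeta_2,\zeta_3)=(12,8,6)$. In both cases $g=2$ and $\zeta_1>\tilde e_2$. The two assumptions of [1] that we have not imposed also hold: $-yU_i'''(y)/U_i''(y)=2y/(1+y)\le2$, and $Q\pi(Q)$ is strictly concave. Each $E_n$ is linear, so smoothing has no effect.

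Let $p\in\{8,9\}$ be the posted price. Since $D(8)=6$ and $D(9)=5$, Assumption 1 gives the stated loads, and MNO $n$ earns $3(p-\tilde e_n)^+$.

After any deviation, the largest marginal utility $t$ is at most $p$. Otherwise, by (3), both rival links would be full and would serve only users with marginal utility $t$. But those users consume at most $D(t)<6$ in total. By (4), the deviator earns at most $3(p-\tilde e_n)^+$, so both cases are PCEs.

In Case A, MNO 2 has $W_2(3)=3(8-7)=3$, whereas $W_2(2)=2(9-7)=4$. In Case B, the inequalities $\zeta_1>\tilde e_2$, $\zeta_2<\tilde e_2$, and $\zeta_3<\tilde e_3$ exclude every value of $\hat s$. ∎

### G. Proof of Theorem 3

By (6), $W_n(q_n)=V_n^\star=\max_q\,[pq-E_n(q)]$. A larger output lowers the price, so it cannot be profitable.

For $q<q_n$, put $t=\pi(q+Q_{-n})>p$. Choose $x'$ so that user $i$ consumes $d_i(t)$, the rival links keep their loads, and $n$ carries $q$ on its cheapest links. Such a matrix exists because its prescribed row sums and column sums both total $D(t)$.

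Served users have marginal utility $t$, and the others have at most $t$. Each link that $n$ uses has $c_j\le\tilde e_j\le p<t$. So $x'$ is chargeable and $R_n(x')=W_n(q)$. Lemma 2 gives $W_n(q)\le W_n(q_n)$, provided that $t$ exceeds no price on a rival link that is not full.

Under hypothesis 1 this covers every $q<q_n$. Under hypothesis 2 it covers all $q$ close to $q_n$, and a local maximum of a strictly quasi-concave function is global. ∎
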